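# Extrapolated regeneration blocks and sharp bootstrap rates for Harris chains with an estimable transition density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the resampling of regeneration blocks can estimate the distribution of a studentized mean of an aperiodic positive Harris chain. We assume Cramér's condition, block moments of some order $\kappa>3$, and a moment condition on the first regeneration time. When no atom is known, we also assume a known one-step minorization, and an estimator of the transition density that converges uniformly on the small set at some polynomial rate, however slow. We construct approximate regeneration blocks for a fixed number of minorization constants and extrapolate to the constant zero. The resulting bootstrap has Kolmogorov error $O_{\mathbb P}(n^{-1}\vee n^{3/\kappa-3/2})$. Six block moments thus give the rate $n^{-1}$ of the i.i.d. bootstrap, with no logarithmic loss. When an atom is known, the unmodified regenerative block-bootstrap satisfies the same bound. For the two statistics considered, the rate is minimax for every $\kappa>3$.

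## 1 Introduction

### 1.1 On the cost of estimating regeneration times

The visits of a Markov chain to an atom cut its path into i.i.d. cycles, which can be resampled [9]. Bertail and Clémençon [3] proposed to draw cycles until the length of the data is reached. This *regenerative block-bootstrap* (RBB) estimates the law of the studentized mean with error $O_{\mathbb P}(n^{-1})$. The result, Theorem 6 of their survey [4], rests on the expansions of [18] and [2]. It requires more than eight block moments and a density condition on the squared block sums.

A general Harris chain regenerates only after Nummelin splitting [19], which involves the unknown transition density. The *approximate* RBB (ARBB) uses a pilot estimate instead. Theorem 8 of [4] states for it an error of order $n^{-5/6}\log n$, when the pilot converges at an almost parametric rate. Sharpening this rate is the first open problem listed there.

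This article obtains the optimal rate for a modification of the ARBB. Put
$$R_n=n^{-1}\vee n^{3/\kappa-3/2}.$$
Under Cramér's condition, $\kappa>3$ block moments and a moment condition on the first regeneration time, we prove the following.

- Suppose that a one-step minorization is known and that the pilot has some polynomial uniform rate on the small set. Hölder continuity of any order on a small cube is enough. Then an extrapolated ARBB estimates the law of the sample mean, studentized by an extrapolated variance estimator, with error $O_{\mathbb P}(R_n)$. This is Theorem 4, our main result.
- With a known atom, the RBB itself has error $O_{\mathbb P}(R_n)$ (Theorem 3). Six moments therefore replace $8+\varepsilon$, and the density condition is not needed.
- No estimator of either law has a uniformly better rate, even for bounded functionals (Theorem 5). In particular the number six cannot be lowered.

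Some modification is necessary under such a pilot assumption. In §5.5 we give a pilot with parametric mean square error for which the ordinary studentized ARBB has error of order $n^{-1/3}$.

The idea is as follows. If the pilot has relative error $\varepsilon$, approximate blocks at lag $k$ have a mixing coefficient at most $(2\varepsilon)^k$. Their moments are then power series in the minorization constant, with coefficients that decrease geometrically at a rate given by a power of $\varepsilon$. A *fixed* number of extrapolation steps makes the bias smaller than $n^{-1}$, while the mean block length stays bounded.

Extrapolation is an old device in resampling and spectral estimation [5], [1], [21], where it acts on a subsample size or a bandwidth that tends to infinity. Methods with growing blocks or bandwidths are studied in [11], [16] and, at the Berry–Esseen level, in [15]. The rates obtained for the moving block bootstrap are of order about $n^{-3/4}$. Horowitz [13] simulates from an estimated transition density, under strong smoothness and mixing conditions, and his bounds for one-sided distribution functions approach $n^{-1}$ without reaching it. Approximate regeneration is used in [8] for first-order approximation of suprema. For i.i.d. data, minimal moment conditions for expanding Student's statistic are found in [12] and [6].

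### 1.2 Outline

Section 2 gives the assumptions and two lemmas on cycles. Section 3 describes the construction of the blocks. Section 4 proves an Edgeworth expansion that is uniform over cycle laws and applies it to the observed statistics. Section 5 applies it to the bootstrap and proves the lower bound. Section 6 collects some remarks.

## 2 Theoretical background

### 2.1 Notation and basic assumptions

Let $X$ be an aperiodic positive Harris chain on a countably generated space $E$, with kernel $\Pi$, initial law $\nu$ and invariant law $\mu$. We estimate $\mu(f)$ and put $h=f-\mu(f)$. For a block $B=(x_1,\dots,x_k)$ write
$$l(B)=k,\quad f(B)=\sum f(x_i),\quad h(B)=\sum h(x_i),\quad M(B)=\sum(1+|h(x_i)|).$$
The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation norm of a measure. The standard normal distribution function and density are $\Phi$ and $\phi$. Positive constants $c,C$ may change from line to line.

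Fix $\kappa>3$. Call $\rho$ *admissible* if $1/2<\rho\le1$ and $\rho<\kappa/2-1$. Then $\rho=1$ is admissible when $\kappa>4$. The exponent defined by $n^{-\rho}=R_n$ is always admissible, because
$$(\kappa/2-1)-(3/2-3/\kappa)=(\kappa-2)(\kappa-3)/(2\kappa)>0.$$

**Regenerative case.** An accessible atom $A$ is known. The regeneration times are the visits to $A$.

**General Harris case.** We have $\Pi(x,dy)=p(x,y)\lambda(dy)$ with $p$ unknown. We know a set $S$ with $\mu(S)>0$, a number $\delta>0$, and a probability density $\gamma$ supported by $S$, such that
$$\inf_S\gamma>0,\qquad p(x,y)\ge\delta\gamma(y)\quad\text{on }S^2.$$
Put $q_i=\delta\gamma(X_{i+1})/p(X_i,X_{i+1})$ if $(X_i,X_{i+1})\in S^2$, and $q_i=0$ otherwise. Let $U_i$ be i.i.d. uniform variables on $[0,1]$, independent of $X$. Given the states up to time $i$ and the earlier uniform variables,
$$\mathbb P(U_i\le q_i,\ X_{i+1}\in dy\mid\text{past})=\mathbb I\{X_i\in S\}\,\delta\gamma(y)\lambda(dy).\tag{1}$$
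The times at which $U_i\le q_i$ are the regeneration times of the split chain.

In both cases a *cycle* runs from just after one regeneration time up to the next one. The cycles are i.i.d., and the possible values of their length have greatest common divisor one. Write $L,F,M$ for the values of $l,h,M$ on a cycle. Then $\mathbb EF=0$. To any such pair $(L,F)$ we attach
$$\alpha=\mathbb EL,\qquad\sigma^2=\frac{\mathbb EF^2}{\alpha},\qquad\beta=\frac{\mathbb EFL}{\alpha},\qquad k_3=\frac{\mathbb EF^3/\alpha-3\sigma^2\beta}{\sigma^3}.\tag{2}$$

We use the following conditions.

- $\mathcal H(\kappa)$: $\mathbb EM^\kappa<\infty$.
- $\mathcal H(j,\nu)$: the first regeneration time has a finite moment of order $j$ under $\mathbb P_\nu$.
- (C): $\limsup_{|t|\to\infty}|\mathbb Ee^{\mathrm itF}|<1$.

In [4] these are $\mathcal H_0(\kappa)$ together with $\mathcal H_1(\kappa,f)$, $\mathcal H_0(j,\nu)$ and (C1), for the atomic or the split chain.

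Two aperiodic renewal sequences have a square integrable coupling time when their common lifetime law and both delays are square integrable [17]. The stationary delay is square integrable if $\mathbb EL^3<\infty$. Under $\mathcal H(\kappa)$ and $\mathcal H(2,\nu)$ we therefore have
$$\|\nu\Pi^k-\mu\|+\int\|\Pi^k(x,\cdot)-\mu\|\,\mu(dx)=O(k^{-2}).\tag{3}$$

### 2.2 A quantitative Cramér condition

For a finite measure $P$ on pairs $(L,F)\in\mathbb N^*\times\mathbb R$, define
$$\Theta_P(t)=\inf_{\vartheta}\int\{1-\cos(tF-\vartheta(L))\}\,dP=\sum_l\Big\{P(L=l)-\Big|\int_{L=l}e^{\mathrm itF}dP\Big|\Big\},$$
where the infimum is over real functions $\vartheta$. The first expression gives the following properties.

- $\Theta_P$ is monotone and homogeneous in $P$, and $|\Theta_P-\Theta_{P'}|\le2\|P-P'\|$.
- Adding a function of $L$ to $F$ leaves $\Theta_P$ unchanged. Replacing $F$ by $F'$ changes it by at most $|t|\int|F-F'|\,dP$.
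- $\Theta_P(jt)\le j^2\Theta_P(t)$ for integers $j$.

Call $P$ *$(C_0,n)$-regular* if $\Theta_P(t)\ge1/C_0$ for $1\le|t|\le\sqrt n$, and if the integers $l\le C_0$ with $P(L=l)\ge1/C_0$ have greatest common divisor one.

**Lemma 1.** *(i) Under (C), the cycle law is $(C_0,n)$-regular for some $C_0$ and all $n$.*

*(ii) Let $(L_j,F_j,I_j)$, $j\le k$, be i.i.d., with $I_j\in\{0,1\}$, $k\ge cn$ and $\mathbb E(L+|F|)\le C_0$. Suppose that the law of $(L,F)$ restricted to $\{I=1\}$ is $(C_0,n)$-regular. Then $k^{-1}\sum_jI_j\delta_{(L_j,F_j)}$ is $(2C_0,n)$-regular with probability tending to one, uniformly over such laws.*

*Proof.* (i) Suppose that $\Theta(t_k)\to0$ with $|t_k|\ge1$, and let $\vartheta_k$ attain the infimum. Fix $\eta>0$, a positive integer $T$, and $l_0$ with $\mathbb P(L>l_0)\le\eta$. Dirichlet's approximation theorem gives a bounded sequence of positive multiples $j_k$ of $T$ with $1-\cos j_k\vartheta_k(l)\le\eta$ for all $l\le l_0$. From
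$$1-\cos(y+z)\le2(1-\cos y)+2(1-\cos z)\tag{4}$$
we obtain $\mathbb E(1-\cos j_kt_kF)\le2j_k^2\Theta(t_k)+6\eta$. As $T$ and $\eta$ are arbitrary, this contradicts (C).

(ii) The terms with $l\le4C_0^2$ contribute at least $3/(4C_0)$ to $\Theta$. Their empirical versions converge uniformly on a grid of mesh $1/n$ in $[-\sqrt n,\sqrt n]$, by Hoeffding's inequality. They have Lipschitz constant at most $k^{-1}\sum|F_j|=O_{\mathbb P}(1)$, so the convergence is uniform on the interval. The other terms are nonnegative. The frequencies of the lengths $l\le C_0$ also converge. ∎

### 2.3 Subdividing the cycles

Suppose that each cycle comes with a division into $J\le L$ consecutive pieces, and that the divided cycles are i.i.d. with $\mathbb EM^3<\infty$. Let $\bar{\mathbb E}$ refer to the stationary two-sided sequence of pieces. In this sequence the cycle containing piece $0$ is size-biased by $J$, the position of that piece is uniform, and the other cycles are i.i.d.

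Let $h_i,l_i$ be the values of $h,l$ on piece $i$. Put $\bar l=\bar{\mathbb E}l_0=\alpha/\mathbb EJ$, and let $d(i,j)$ be the diameter of $\{0,i,j\}$. For $0\le u<1$ define
$$v(u)=\frac1{\bar l}\sum_iu^{|i|}\bar{\mathbb E}h_0h_i,\qquad\beta(u)=\frac1{\bar l}\sum_iu^{|i|}\bar{\mathbb E}h_0l_i,\qquad\mu_3(u)=\frac1{\bar l}\sum_{i,j}u^{d(i,j)}\bar{\mathbb E}h_0h_ih_j.\tag{5}$$

**Lemma 2.** *Let each cycle determine marks $y_1,\dots,y_J$ on its pieces, with sum $Y$ and $\sum|y_i|\le CM^2$. Put $c_J=\mathbb E(JF)/\mathbb EJ$. As $u\uparrow1$,*
$$\frac1{\bar l}\sum_iu^{|i|}\bar{\mathbb E}h_0y_i\to\frac{\mathbb EFY-c_J\mathbb EY}{\alpha},\qquad v(u)\to\sigma^2,\qquad\mu_3(u)-3v(u)\beta(u)\to k_3\sigma^3.$$

*Proof.* Multiply the first sum by $\alpha$. Pairs in the same cycle contribute $\mathbb EFY$ in the limit. Summing over the number of intermediate cycles, pairs in different cycles contribute
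$$\frac{\mathbb E\sum u^{J-i}h_i\cdot\mathbb E\sum u^iy_i+\mathbb E\sum u^{J-i}y_i\cdot\mathbb E\sum u^ih_i}{1-\mathbb Eu^J},$$
where the sums run over $1\le i\le J$. Since $\mathbb EF=0$,
$$\mathbb E\sum u^ih_i=-(1-u)\mathbb E\sum ih_i+o(1-u),$$
and likewise with $J-i$ in place of $i$. The denominator is equivalent to $(1-u)\mathbb EJ$, so the ratio tends to $-c_J\mathbb EY$. This proves the first limit. It gives $v(u)\to\sigma^2$ and $\beta(u)\to\beta-c_J$.

In $\alpha\mu_3(u)$, triples within one cycle contribute $\mathbb EF^3$ in the limit. Triples that meet exactly two cycles contribute $-3c_J\mathbb EF^2$, by the same computation. Triples that meet three cycles contribute
$$\frac{6\,\mathbb E\sum u^{J-i}h_i\cdot\mathbb E(u^JF)\cdot\mathbb E\sum u^ih_i}{(1-\mathbb Eu^J)^2}=O(1-u).$$
The terms in $c_J$ cancel in $\mu_3(u)-3v(u)\beta(u)$. ∎

*Remark 1.* When the pieces are single observations, the functions (5) depend only on the stationary chain. Hence $\sigma^2$ and $k_3$ do not depend on the choice of regeneration times.

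## 3 Dividing the sample path at several levels

Consider the general Harris case. Let $m=m_n$ satisfy $\sqrt n\le m=o(n)$. We label the observations $X_{-2m},\dots,X_{n+1}$, with $X_{-2m}\sim\nu$, so their number is $n(1+o(1))$. Fix an integer $K$ and put
$$\omega_r=(-1)^{r-1}\binom Kr,\qquad u_r=1-\frac rK,\qquad1\le r\le K.$$
Note that $\sum_r\omega_r=1$.

**Algorithm 1** *(Nested approximate regeneration blocks)*

1. From $X_{-2m},\dots,X_{-m}$ compute an estimate $p_m$ of $p$ on $S^2$, with $p_m(x,y)\ge\delta\gamma(y)$. Discard the next $m$ observations.
2. Define $\hat q_i$ as $q_i$, with $p_m$ in place of $p$. Draw independent uniform variables $U_i,U_i'$ for $1\le i\le n$. Call $i$ a *cut of level $r$* if $U_i\le\hat q_i$ and $U_i'\le r/K$.
3. Let $\mathcal B_r$ be the list of the blocks $(X_{i+1},\dots,X_{i'})$, where $i<i'$ are consecutive cuts of level $r$.
4. Compute $\mu_n=n^{-1}\sum_{i=1}^nf(X_i)$ and
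$$\hat\sigma_n^2=\frac1n\sum_{r=1}^K\omega_r\sum_{B\in\mathcal B_r}\{f(B)-\mu_nl(B)\}^2.$$

Level $r$ is the two-split construction of [4] with minorization constant $r\delta/K$. The statistic of interest is
$$T_n=\sqrt n\,(\mu_n-\mu(f))/\hat\sigma_n.$$
Here and below, a studentized statistic is set to zero if its variance estimate is undefined or not positive. We assume that, for some $a>0$, the pilot satisfies

- $\mathcal P(a)$: $\mathbb P_\nu(\sup_{S^2}|p_m-p|>n^{-a})=O(n^{-1})$.

**Lemma 3.** *Assume $\mathcal H(\kappa)$ and $\mathcal H(2,\nu)$. A pilot satisfying $\mathcal P(a)$ exists in each of the following cases.*

*(i) $S$ is a cube of $\mathbb R^d$, $\lambda$ is Lebesgue measure on $S$, $p$ is Hölder of order $s\in(0,1]$ on $S^2$, and $a<s/(6s+12d)$.*

*(ii) Some estimator based on $k$ observations satisfies $\mathbb E_\mu\sup_{S^2}|p_k-p|^2=O(k^{-8a})$, and $m$ is a suitable multiple of $\lceil\sqrt n\rceil$.*

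Case (ii) is assumption $\mathcal H_2$ of [4] for the stationary chain, with an arbitrary polynomial rate.

*Proof.* Taking the maximum with $\delta\gamma$ does not increase the error, so that constraint may be ignored.

(i) Divide $S$ into congruent cubes $I$ with side of order $b=m^{-1/(3s+6d)}$. Let $N(I)$ count the pilot transitions from $I$, and $N(I,I')$ those from $I$ to $I'$. We use the histogram $N(I,I')/\{N(I)\lambda(I')\}$.

By $\mathcal H(2,\nu)$ and the Fuk–Nagaev inequality for the cycle lengths, the pilot sample visits $S$ at least $cm$ times, with probability $1-O(m^{-2})$. By Azuma's inequality, all the martingale sums
$$N(I,I')-\sum_i\mathbb I_I(X_i)\Pi(X_i,I'),\qquad\sum_i\{\mathbb I_I(X_{i+1})-\Pi(X_i,I)\}$$
are at most $m^{2/3}$ in modulus, with probability $1-O(m^{-2})$. On these events the minorization gives $N(I)\ge cmb^d$. The error is then at most $C(b^s+m^{-1/3}b^{-2d})\le Cn^{-s/(6s+12d)}$.

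(ii) Let $k=\lceil\sqrt n\rceil$ and fix an integer $j\ge1/(2a)$. Compute the estimator on $2j+1$ stretches of length $k$, each preceded by a gap of length $k$, and take the pointwise median. By (3), the stretches are within $O(n^{-1})$ in total variation of independent stationary ones. Each estimate has error above $n^{-a}$ with probability $O(n^{-2a})$. The median has such an error only if $j+1$ of the estimates do. ∎

## 4 Edgeworth expansions for the studentized mean

### 4.1 An expansion that is uniform over cycle laws

The following setting covers both the data and the bootstrap samples. Let $\mathcal C_0,\mathcal C_1,\dots$ be independent random elements, identically distributed from index $1$ on. Each $\mathcal C_j$ determines numbers $L_j,F_j,M_j$. For $j\ge1$ it also determines $Q_j,Q_j',Q_j''$ and $\zeta(\mathcal C_j,k)$, $k\ge0$. The same functions are used for all $j\ge1$, and we drop the index for a generic such $j$. The lengths are integers, with $L_0\ge0$ and $L\ge1$. Assume that:

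- (a) $L_j,|F_j|\le M_j$ for $j\ge0$, $\ |\zeta|\le M$, and $|Q|,|Q'|,|Q''|\le C_0M^2$;
- (b) $\mathbb EM^\kappa\le C_0$ and $\mathbb EM_0^{\kappa-1}\le C_0$;
- (c) $\mathbb EF=0$, $\ \mathbb EQ/\alpha\ge1/C_0$, and the law of $(L,F)$ is $(C_0,n)$-regular.

Put $\tau_j=L_0+\dots+L_j$, $N=\max\{j:\tau_j\le n\}$ and $D=M_0+M_{N+1}$. Define
$$Z=F_0+\sum_{j=1}^NF_j+\zeta(\mathcal C_{N+1},n-\tau_N),\qquad V=\sum_{j=1}^N(Q_j-2\hat hQ_j'+\hat h^2Q_j'')+V_0,$$
where $\hat h=Z/\hat n$. Here $\hat n$ and $V_0$ are any random variables with
$$|\hat n-n|\le D,\qquad|V_0|\le C_0D^2(1+|\hat h|)^2.$$
Let $T$ be a random variable equal to $Z/\sqrt V$ whenever $\max_{j\le n+1}M_j\le\sqrt n$ and $V>0$.

In addition to (2), let $v,v',v''$ be the means of $Q,Q',Q''$ divided by $\alpha$, and set
$$\Delta=Q-vL-2v'F,\qquad\chi=\frac{\mathbb EF\Delta}{\alpha},\qquad b=\mathbb EF_0+\frac1\alpha\mathbb E\sum_{k=0}^{L-1}\zeta(\mathcal C,k)-\beta.$$

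**Proposition 1.** *Let $\rho$ be admissible and put $y=x\sqrt v/\sigma$. Under (a)–(c),*
$$\sup_x\Big|\mathbb P(T\le x)-\Phi(y)-\frac{\phi(y)}{\sqrt n}\Big\{\frac{k_3}6(1-y^2)+\frac{\chi y^2}{2\sigma v}-\frac b\sigma\Big\}\Big|\le Cn^{-\rho},$$
*where $C$ depends only on $\kappa$, $\rho$ and $C_0$.*

The proof applies the generating function method of renewal theory [10] to a linearized statistic. The nonlinear remainder is then handled by a concentration argument, in the spirit of [7].

*Proof.* We may take $n$ large. The variance $\sigma^2$ is bounded below, because $\Theta(1)\le\mathbb EF^2/2$. It suffices to treat $|x|\le\log n$. Indeed, for $|x|\ge\log n$ the approximation is within $O(n^{-1})$ of $0$ or $1$, and distribution functions are monotone.

**Step 1: truncation.** Choose $\eta\in(0,1/2)$ such that $\ell=n^{1/2-\eta}$ satisfies $n\ell^{-\kappa}\le n^{-\rho}$. Condition on $M_j\le\ell$ for $0\le j\le n+1$. This preserves independence, preserves (b) and regularity up to constants, and changes probabilities by $O(n^{-\rho})$.

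A cycle moment of degree $j\le3$ changes by $O(\ell^{j-\kappa})=O(n^{j/2-1-\rho})$, and $\mathbb EF_0$ changes by $O(n^{-\rho})$. Now replace $F_j$ by $F_j-L_j\mathbb EF/\mathbb EL$ for $j\ge1$. This restores the centring and does not affect $\Theta$. The numerator $Z^\circ$ built from the new $F_j$ differs from $Z$ by $O(n^{1/2-\rho})$.

From now on all parameters refer to the truncated and recentred law. This changes the asserted approximation by $O(n^{-\rho})$. With $\kappa'=\kappa+2-2\rho>4$ we have
$$\mathbb EM^4\le\mathbb EM^{\kappa'}\le Cn^{1-\rho}.\tag{6}$$

**Step 2: the linearized statistic.** Put $x_n=x/(2\sqrt{nv})$, $\xi_j=F_j-x_n\Delta_j$ and
$$Z_x=F_0+\sum_{j=1}^N\xi_j+\zeta(\mathcal C_{N+1},n-\tau_N).$$
Then $\mathbb E\xi=0$. Also $|\xi|\le CM$, since $|x_n|\ell\to0$. Let
$$t_0=n^{-1/2}\log n,\qquad t_1=c_1\sqrt n/(1+|x|).$$
We have $\mathbb E|\Delta|\le C$. For $c_1$ small, the properties in §2.2 therefore show that the function $\Theta_\xi$ of the pair $(L,\xi)$ is at least $c$ on $1\le|t|\le t_1$. Applying $\Theta_\xi(jt)\le j^2\Theta_\xi(t)$ with $j=\lceil1/|t|\rceil$, we get
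$$1-\mathbb E\big|\mathbb E(e^{\mathrm it\xi}\mid L)\big|=\Theta_\xi(t)\ge c(t^2\wedge1),\qquad|t|\le t_1.\tag{7}$$

Define
$$\Psi(t,w)=\mathbb Ee^{\mathrm it\xi+wL},\quad\Psi_0(t,w)=\mathbb Ee^{\mathrm itF_0+wL_0},\quad\Psi_1(t,w)=\mathbb E\sum_{k=0}^{L-1}e^{\mathrm it\zeta(\mathcal C,k)+wk}.$$
These are polynomials in $z=e^w$. Decomposing according to $N$ and $n-\tau_N$ shows that $\mathbb Ee^{\mathrm itZ_x}$ is the coefficient of $z^n$ in $\Psi_0\Psi_1/(1-\Psi)$. For $\operatorname{Re}w\le1/\ell$, the functions $\Psi_0$ and $\Psi_1$ are bounded by $C$.

Suppose first that $t_0\le|t|\le t_1$. By (7), $|\Psi|\le1-ct_0^2$ whenever $\operatorname{Re}w\le c't_0^2$, with $c'$ small. Cauchy's estimate gives
$$|\mathbb Ee^{\mathrm itZ_x}|\le Cn\,e^{-c'\log^2n}=O(n^{-3}).\tag{8}$$

Suppose now that $|t|\le t_0$. On the disc $|w|\le1/\ell$ we have $|\partial_w\Psi-\alpha|\le C(|t|+|w|)\le\alpha/2$. Moreover $\Psi(t,0)=1+O(t^2)$. Hence $w\mapsto w-(\Psi-1)/\alpha$ is a contraction of the disc. So $1-\Psi$ has exactly one zero $w(t)$ in the disc. This zero is simple, $|w(t)|\le Ct^2$, and $|1-\Psi|\ge|w-w(t)|/2$ on the disc.

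Put $w_1=n^{-1}\log^3n$, and consider $0\le\operatorname{Re}w\le w_1$ with $s=\operatorname{Im}w\in[-\pi,\pi]$. Regularity gives $\mathbb E(1-\cos sL)\ge cs^2$. By (4),
$$\operatorname{Re}(1-\Psi)\ge cs^2-Ct^2-Cw_1.$$
Outside the disc we have $|s|\ge1/(2\ell)$, and the right side exceeds $1/n$. There is no zero with $\operatorname{Re}w<0$. Thus $e^{w(t)}$ is the only zero in $|z|\le e^{w_1}$, and $|1-\Psi|\ge1/n$ on the boundary circle. The residue theorem yields
$$\mathbb Ee^{\mathrm itZ_x}=\frac{\Psi_0\Psi_1}{\partial_w\Psi}(t,w(t))\,e^{-nw(t)}+O(n^{-3}).\tag{9}$$

Let $\sigma_\xi,k_\xi,b_\xi$ be defined as $\sigma,k_3,b$, with $\xi$ in place of $F$. By Taylor's formula and (6), $w=w(t)$ satisfies
$$0=\alpha w-\tfrac12t^2\mathbb E\xi^2+\mathrm itw\,\mathbb E\xi L+\tfrac16(\mathrm it)^3\mathbb E\xi^3+O(n^{1-\rho}t^4).$$
Since $n^{1-\rho}t_0\to0$, this first gives $w=\sigma_\xi^2t^2/2+O(|t|^3)$, and then
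$$-w(t)=-\tfrac12\sigma_\xi^2t^2+\tfrac16k_\xi(\mathrm i\sigma_\xi t)^3+O(n^{1-\rho}t^4).$$
The prefactor in (9) is $1+\mathrm itb_\xi+O(t^2)$, because $\mathbb EM_0^2$ and $\mathbb EM^3$ are bounded. Hence, for $|\theta|\le\log n$,
$$\mathbb Ee^{\mathrm i\theta Z_x/\sqrt n}=e^{-\sigma_\xi^2\theta^2/2}\Big\{1+\frac{\mathrm i\theta b_\xi+k_\xi(\mathrm i\sigma_\xi\theta)^3/6}{\sqrt n}+O\big(n^{-\rho}(\theta^2+\theta^6)\big)\Big\}+O(n^{-3}).\tag{10}$$

**Step 3: inversion.** Beurling's construction [22] gives functions $B_-\le\mathbb I_{(-\infty,0]}\le B_+$ such that $(B_+-B_-)(z)\le C/(1+z^2)$, and such that $B_\pm'$ are integrable with Fourier transforms supported in $[-1,1]$. Let $P$ be a probability, and $G$ a signed measure of mass one whose density is $O(1/(1+z^2))$. Integrating $B_\pm(\Lambda(\cdot-z))$ against $P-G$ gives, for $\Lambda\ge1$,
$$|(P-G)(-\infty,z]|\le C\int_{-\Lambda}^{\Lambda}|\hat P(\theta)-\hat G(\theta)|\frac{d\theta}{|\theta|}+\frac C{\Lambda(1+z^2)}.$$

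Take for $P$ the law of $Z_x/\sqrt n$, and for $\hat G$ the main term of (10). Take $z=x\sqrt v$ and $\Lambda=\sqrt n\,t_1=c_1n/(1+|x|)$. The last term is $O(n^{-1})$. On $|\theta|\le n^{-3}$ the integrand is $O(n)$, since $|Z_x|\le Cn\ell$. The rest of the integral is $O(n^{-\rho})$, by (8) and (10). With $y_\xi=x\sqrt v/\sigma_\xi$ we obtain
$$\mathbb P(Z_x\le x\sqrt{nv})=\Phi(y_\xi)+\frac{\phi(y_\xi)}{\sqrt n}\Big\{\frac{k_\xi}6(1-y_\xi^2)-\frac{b_\xi}{\sigma_\xi}\Big\}+O(n^{-\rho}).$$

By (6),
$$\sigma_\xi^2=\sigma^2-2x_n\chi+O(x^2n^{-\rho}),\qquad|k_\xi-k_3|+|b_\xi-b|\le C|x|n^{1/2-\rho}.$$
In particular $y_\xi=y+\chi y^2/(2\sigma v\sqrt n)+O(|x|^3n^{-\rho})$. On substitution, the powers of $x$ are absorbed by the Gaussian factors. Thus $\mathbb P(Z_x\le x\sqrt{nv})$ has the asserted expansion.

**Step 4: the nonlinear remainder.** Let
$$W=(W_1,\dots,W_4)=\frac1n\sum_{j=1}^N\big(F_j,\ \Delta_j,\ Q_j'-v'L_j,\ Q_j''-v''L_j\big).$$
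For $i=1,2,3$, let $W^{(i)}$ be the same sum restricted to $j\equiv i\pmod3$, and put
$$Y_i=1+\sqrt n\,|W_1^{(i)}|,\qquad\Xi_i=|W^{(i)}|^2+D^2/n+n^{-\rho}.$$
Let $p'=\min\{\kappa'/4,(\kappa-1)/2\}>1$, and define $p>2$ by $2/p+1/p'=1$. We claim that
$$\|Y_i\|_p\le C,\qquad\|\Xi_i\|_{p'}\le Cn^{-\rho}.\tag{11}$$

To see this, bound each sum by the maximum of its partial sums up to index $n$, and apply Doob's inequality. The first bound then follows from Rosenthal's inequality and $|F|\le C\sqrt n$. The Marcinkiewicz–Zygmund inequality and (6) give $\|W^{(i)}\|_{2p'}^2\le Cn^{-1}\|M\|_{\kappa'}^4\le Cn^{-\rho}$. (See [20] for these inequalities.) Finally, a given time is a renewal with probability at most one, so
$$\mathbb EM_{N+1}^{\kappa-1}\le\sum_{k\ge0}\mathbb E(M^{\kappa-1};L>k)\le\mathbb EM^\kappa.\tag{12}$$
This proves (11).

Let $n_1=\lfloor n/(2\alpha)\rfloor$ and $\mathcal A=\{|W|\le c_2,\ N\ge n_1\}$, with $c_2$ small. By Chebyshev's inequality, $\mathbb P(\mathcal A^c)=O(n^{-\rho})$. Since $1\le D\le2\ell$, on $\mathcal A$ we have
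$$\hat h=W_1+O(D/n),\qquad V/n=v+W_2+O(|W|^2+D^2/n).$$
In particular $V\ge nv/2$ there. Expanding the square root,
$$\frac{Z-x\sqrt V}{\sqrt n}=\frac{Z_x}{\sqrt n}-x\sqrt v+O\big(n^{-\rho}+|x|(|W|^2+D^2/n)\big).$$

Suppose that $\mathcal A$ occurs, together with exactly one of the events $\{T\le x\}$ and $\{Z_x\le x\sqrt{nv}\}$. Then $|Z_x/\sqrt n-x\sqrt v|$ is bounded by the last error term. Since
$$Z_x/\sqrt n=\sqrt nW_1-xW_2/(2\sqrt v)+O(1)$$
and $c_2$ is small, this forces $1+|x|\le C(1+\sqrt n|W_1|)$. Hence, for some $i,i'$,
$$1+|x|\le CY_i\qquad\text{and}\qquad|Z_x/\sqrt n-x\sqrt v|\le CY_i\Xi_{i'}.\tag{13}$$

Fix $i,i'$ and choose a residue class $k$ different from both. Condition on all the lengths, on $\mathcal C_0$ and $\mathcal C_{N+1}$, and on the cycles with $j\not\equiv k$. This fixes $N$, $Y_i$ and $\Xi_{i'}$. The remaining $\xi_j$ are independent, each with its conditional law given $L_j$.

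Esseen's concentration inequality [20] bounds the mass of an interval of length $1/\Lambda$ by $C\Lambda^{-1}\int_{-\Lambda}^\Lambda|\hat P|$. So, on $\{N\ge n_1\}$, the conditional probability that $Z_x/\sqrt n$ lies in an interval of length $z$ is at most $C(z+1/\Lambda)I_k$, where
$$I_k=\int_{-\Lambda}^{\Lambda}\prod_{1\le j\le n_1,\ j\equiv k}\big|\mathbb E(e^{\mathrm i\theta\xi_j/\sqrt n}\mid L_j)\big|\,d\theta.$$
The factors are independent and at most one. Minkowski's inequality and (7) give
$$\|I_k\|_p\le\int_{-\Lambda}^\Lambda e^{-c(\theta^2\wedge n)}d\theta\le C.$$
The first inequality in (13) implies $1/\Lambda\le CY_i/n\le CY_i\Xi_{i'}$. The probability that (13) holds and $N\ge n_1$ is therefore at most $C\,\mathbb E(I_kY_i\Xi_{i'})$. By Hölder's inequality and (11), this is $O(n^{-\rho})$. ∎

### 4.2 Regenerative case

Let $B_1,\dots,B_N$ be the complete cycles between visits to $A$ in $X_1,\dots,X_n$. Put $\bar\mu_n=\sum f(B_j)/\sum l(B_j)$ and
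$$t_n=\frac{(\bar\mu_n-\mu(f))\sum l(B_j)}{\big[\sum\{f(B_j)-\bar\mu_nl(B_j)\}^2\big]^{1/2}}.\tag{14}$$
This is the regenerative studentized mean, with the variance estimator normalized by the total length of the cycles.

**Theorem 1.** *In the regenerative case, assume $\mathcal H(\kappa)$ with $\kappa>3$, $\mathcal H(1,\nu)$ and (C). For every admissible $\rho$, uniformly in $x$,*
$$\mathbb P_\nu(t_n\le x)=\Phi(x)+\frac{\phi(x)}{\sqrt n}\Big\{\frac{k_3}6(2x^2+1)+\frac\beta\sigma\Big\}+O(n^{-\rho}).$$

*Proof.* Condition on the first visit to $A$ occurring at a time $k\le n/2$. The opposite event has probability $O(n^{-1})$. Apply Proposition 1 with horizon $n-k$, an empty $\mathcal C_0$, $\zeta=0$ and $(Q,Q',Q'')=(F^2,FL,L^2)$. Regularity follows from Lemma 1(i). We have $v=\sigma^2$, $\chi=k_3\sigma^3$ and $b=-\beta$. Finally average over $k$, using $(n-k)^{-1/2}=n^{-1/2}+O(kn^{-3/2})$. ∎

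### 4.3 General Harris case

**Theorem 2.** *In the general Harris case, assume $\mathcal H(\kappa)$ with $\kappa>3$, $\mathcal H(2,\nu)$, (C) and $\mathcal P(a)$. Fix $K\ge4/a$. For every admissible $\rho$, uniformly in $x$,*
$$\mathbb P_\nu(T_n\le x)=\Phi(x)+\frac{k_3}{6\sqrt n}(2x^2+1)\phi(x)+O(n^{-\rho}).$$
*In particular the remainder is $O(n^{-1})$ when $\kappa>4$.*

*Proof.* **Step 1: fixing the pilot.** By (3), at a cost $O(n^{-1})$ in total variation, we may take $(X_i)_{i\ge1}$ stationary and independent of $p_m$. By $\mathcal P(a)$, at the same cost, we may then treat $p_m$ as a fixed function with
$$|p/p_m-1|\le\varepsilon:=n^{-a}/(\delta\inf_S\gamma)\quad\text{on }S^2.$$
Thus $|\hat q_i-q_i|\le\varepsilon q_i$. All bounds below are uniform over such functions. We continue the chain and the cuts beyond time $n$.

**Step 2: exact regenerations among the cuts.** Call a time $i$ *exact* if $U_i\le(1-\varepsilon)q_i$ and $U_i'\le1/K$. Exact times are not observed, but each is a cut of every level. They satisfy (1) with $(1-\varepsilon)\delta/K$ in place of $\delta$. So they divide the path, together with its cut indicators, into an initial segment $\mathcal C_0$ and i.i.d. cycles $\mathcal C_1,\mathcal C_2,\dots$ independent of $\mathcal C_0$.

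In the rest of the proof, $L,F,M,\alpha,\beta$ refer to these cycles. By Remark 1, $\sigma^2$ and $k_3$ are unchanged. Each cycle consists of an independent geometric number of split chain cycles, with mean $K/(1-\varepsilon)$. Hence $\mathbb EM^\kappa\le C$. By stationarity, $\mathcal C_0$ is a uniformly chosen terminal segment of a length-biased cycle. Hence $\mathbb EM_0^{\kappa-1}\le C$.

The cuts of level $K$ divide a cycle into $J$ pieces. Start the chain from $\gamma$, and let $\tau$ be the first regeneration time of the split chain. The probability that $|U_i-q_i|\le\varepsilon q_i$ for some $i\le\tau$ is at most $2\varepsilon\,\mathbb E\tau$. Outside this event, $\tau$ is the first cut of level $K$, and it is exact if and only if $U'_\tau\le1/K$. So the law of $(L,F)$ restricted to $\{J=1\}$ is within $O(\varepsilon)$, in total variation, of $K^{-1}$ times the split chain cycle law. By Lemma 1(i), for large $n$,
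$$\text{the law of }(L,F)\text{ restricted to }\{J=1\}\text{ is }(C,n)\text{-regular}.\tag{15}$$

**Step 3: dependence between the pieces.** Condition on the pieces up to one that ends in the state $x$. The first state of the next piece has density proportional to $\gamma(y)p(x,y)/p_m(x,y)$. After normalization this density is at least $(1-2\varepsilon)\gamma(y)$. The pieces therefore form a Markov chain with a Doeblin minorization of mass $1-2\varepsilon$. Its uniform mixing coefficients satisfy $\varphi(k)\le(2\varepsilon)^k$.

Ibragimov's inequality [14] bounds a covariance across a gap $k$ by $2\varphi(k)^{1/p}$ times the $L^p$ norm of the earlier variable and the conjugate norm of the later one. We have $\bar{\mathbb E}h_0=0$ and $\bar{\mathbb E}(|h_0|+l_0)^3\le C$. In a triple of indices, one extreme index is separated from the other two by at least half the diameter. Taking $p\in\{3/2,2,3\}$, we obtain
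$$|\bar{\mathbb E}h_0h_i|+|\bar{\mathbb E}h_0l_i|\le C(2\varepsilon)^{|i|/2},\qquad|\bar{\mathbb E}h_0h_ih_j|\le C(2\varepsilon)^{d(i,j)/6}.\tag{16}$$

The variables $U'$ at successive cuts of level $K$ are i.i.d. and independent of the pieces. This remains true for the stationary sequence, which is the Cesàro limit of the shifted sequences. So pieces $i$ and $j$ lie in the same block of level $r$ with conditional probability $u_r^{|i-j|}$.

Write $\sum_{B,r}$ for a sum over the blocks of level $r$ in one cycle. Expanding each block into its pieces gives
$$\frac1\alpha\mathbb E\sum_{B,r}h(B)^2=v(u_r),\qquad\frac1\alpha\mathbb E\sum_{B,r}h(B)l(B)=\beta(u_r),\qquad\frac1\alpha\mathbb E\sum_{B,r}h(B)^3=\mu_3(u_r).\tag{17}$$

Next apply Lemma 2 to the marks $y_i=h_ih(B^i)-v(u_r)l_i$, where $B^i$ is the block of level $r$ containing piece $i$. Their cycle sum is centred. By (16) the series converge absolutely at $u=1$, so
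$$\frac1\alpha\mathbb E\Big[F\Big\{\sum_{B,r}h(B)^2-v(u_r)L\Big\}\Big]=\tilde\mu_3(u_r)-v(u_r)\beta(1),\tag{18}$$
where $\tilde\mu_3(u)=\bar l^{-1}\sum_{i,j}u^{|i|}\bar{\mathbb E}h_0h_ih_j$.

**Step 4: extrapolation.** By (16), for large $n$ the functions $v(u),\beta(u),\mu_3(u),\tilde\mu_3(u)$ are analytic and bounded by $C$ on the complex disc $|u|\le\varepsilon^{-1/7}$. On this disc $v(u)-v(1)=o(1)$ uniformly, and $v(1)=\sigma^2>0$. Hence
$$\chi(u)=\tilde\mu_3(u)-v(u)\beta(1)-2\sigma^2\beta(u),\qquad k(u)=\frac{\mu_3(u)-3v(u)\beta(u)}{v(u)^{3/2}}$$
are also analytic and bounded there. By Cauchy's estimate, their Taylor coefficients of order $j$ are at most $C\varepsilon^{j/7}$. Those of $v(u)$ are at most $C(2\varepsilon)^{j/2}$, directly from (16). Lemma 2 gives $\chi(1)=k_3\sigma^3$ and $k(1)=k_3$.

A difference of order $K$ annihilates polynomials of degree less than $K$. For $g(u)=\sum_jg_ju^j$ it follows that
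$$\Big|\sum_r\omega_rg(u_r)-g(1)\Big|\le2^K\sum_{j\ge K}|g_j|.$$
Since $\varepsilon^K=O(n^{-4})$, we conclude that
$$\begin{aligned}\sum_r\omega_rv(u_r)&=\sigma^2+O(n^{-2}),\\ \sum_r\omega_r\chi(u_r)&=k_3\sigma^3+O(n^{-4/7}),\\ \sum_r\omega_rk(u_r)&=k_3+O(n^{-4/7}).\end{aligned}\tag{19}$$

**Step 5: conclusion.** Apply Proposition 1 with $\hat n=n$, with $\zeta(\mathcal C,k)$ the sum of $h$ over the first $k$ states of $\mathcal C$, and with
$$(Q,Q',Q'')=\sum_r\omega_r\sum_{B,r}\big(h(B)^2,\ h(B)l(B),\ l(B)^2\big).$$
The observed blocks inside $\mathcal C_0$ and $\mathcal C_{N+1}$ make up $V_0$. Then $Z=\sum_{i=1}^nh(X_i)$ and $V=n\hat\sigma_n^2$, so $T=T_n$.

By (17) and (18), the parameters $v$ and $\chi$ are the first two sums in (19). Conditions (a)–(c) follow from Step 2 and (19). The description of $\mathcal C_0$ gives
$$\mathbb EF_0=\frac1\alpha\mathbb E\sum_{k=0}^{L-1}\{F-\zeta(\mathcal C,k)\},$$
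so $b=0$. Substituting these values proves the theorem. ∎

## 5 Regenerative block-bootstrap

### 5.1 The resampling algorithm

**Algorithm 2** *(Resampling a list of blocks $\mathcal B$)*

1. Draw blocks independently and uniformly from $\mathcal B$ until their total length exceeds $n$.
2. In the regenerative case, drop the last block drawn. In the general Harris case, keep it.
3. Compute (14) on the retained blocks, with $\mu(f)$ replaced by $\hat\mu=\sum_{\mathcal B}f(B)/\sum_{\mathcal B}l(B)$. Let $H^*_{\mathcal B}$ be the distribution function of the result, given $\mathcal B$.

If $\mathcal B$ is empty we put $H_{\mathcal B}^*=\Phi$. With the last block dropped, this is the algorithm of [3], [4]. Keeping it removes a bias term that is absent from the expansion of $T_n$.

**Lemma 4.** *Let the path consist of an initial segment $\mathcal C_0$ with $M_0=O_{\mathbb P}(1)$, followed by i.i.d. cycles independent of it, each divided into blocks. Let $\mathcal B$ consist of the blocks of $\mathcal C_1,\dots,\mathcal C_N$ and possibly of some disjoint observed blocks inside $\mathcal C_0$ and $\mathcal C_{N+1}$. Suppose that $\mathbb EF=0$, $\mathbb EM^\kappa\le C_0$, and that the law of $(L,F)$ restricted to undivided cycles is $(C_0,n)$-regular.*

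*Let $\sigma_\circ,\beta_\circ,k_\circ$ be the constants (2) of the block law proportional to $\mathbb E\sum_{B\subset\mathcal C}\delta_B$. Then, uniformly in $x$,*
$$H^*_{\mathcal B}(x)=\Phi(x)+\frac{\phi(x)}{\sqrt n}\Big\{\frac{k_\circ}6(2x^2+1)+\iota\frac{\beta_\circ}{\sigma_\circ}\Big\}+O_{\mathbb P}(R_n),$$
*where $\iota=1$ if the last block is dropped and $\iota=0$ if it is kept. The bound is uniform over such cycle laws.*

*Proof.* The bootstrap draws are i.i.d. cycles with $L^*=l(B)$, $F^*=f(B)-\hat\mu l(B)$ and envelope $(1+|\hat\mu-\mu(f)|)M(B)$. We estimate their parameters and then check the conditions of Proposition 1.

Let $g(B)=h(B)^il(B)^j$ with $i+j\le3$. Put $g[\mathcal C]=\sum_{B\subset\mathcal C}g(B)$ and $\bar g=\mathbb Eg[\mathcal C]/\alpha$. The variables $g[\mathcal C]-\bar gL$ are centred, with a bounded moment of order $p=\min(2,\kappa/3)>1$. By the Doob and von Bahr–Esseen inequalities, their largest partial sum up to index $n$ is $O_{\mathbb P}(n^{1/p})$. The two end segments contribute $O_{\mathbb P}(1)$, by (12). Hence
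$$\frac1n\sum_{B\in\mathcal B}g(B)=\bar g+O_{\mathbb P}(n^{1/p-1})=\bar g+O_{\mathbb P}(\sqrt nR_n).$$
In particular $\hat\mu-\mu(f)=O_{\mathbb P}(\sqrt nR_n)$. Regularity bounds $\sigma_\circ$ from below. The constants $\sigma^*,\beta^*,k_3^*$ of $(L^*,F^*)$ are smooth functions of these averages, so they differ from $\sigma_\circ,\beta_\circ,k_\circ$ by $O_{\mathbb P}(\sqrt nR_n)$.

With probability tending to one, $N\ge n_1=\lfloor n/(2\alpha)\rfloor$, so the list has between $n_1$ and $n$ blocks. Also
$$\sum_{\mathcal B}M(B)^\kappa\le\sum_{j=0}^{n+1}M_j^\kappa=O_{\mathbb P}(n).$$
The bootstrap envelope thus has a moment of order $\kappa$ that is $O_{\mathbb P}(1)$.

The empirical law of $(l(B),h(B))$ dominates $n^{-1}\sum_{j\le n_1}I_j\delta_{(L_j,F_j)}$, where $I_j$ indicates that $\mathcal C_j$ is undivided. By Lemma 1(ii) it is $(C,n)$-regular with probability tending to one. The same holds for $(L^*,F^*)$, because $F^*-h(B)$ is a function of $l(B)$.

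Conditions (a)–(c) therefore hold with a constant that is bounded in probability. Apply Proposition 1 with $n^{-\rho}=R_n$, an empty initial segment, and $(Q,Q',Q'')=(F^{*2},F^*L^*,L^{*2})$. Then $v=\sigma^{*2}$ and $\chi=k_3^*\sigma^{*3}$. Dropping the last block corresponds to $\zeta=0$ and $b=-\beta^*$. Keeping it corresponds to $\zeta=F^*$ and $b=0$. ∎

### 5.2 Atomic case: accuracy of the RBB

**Theorem 3.** *In the regenerative case, assume $\mathcal H(\kappa)$ with $\kappa>3$, $\mathcal H(1,\nu)$ and (C). Let $\mathcal B$ be the list of complete cycles. Then*
$$\sup_x|H_{\mathcal B}^*(x)-\mathbb P_\nu(t_n\le x)|=O_{\mathbb P_\nu}(R_n).$$

*Proof.* Apply Lemma 4 with all cycles undivided and $\iota=1$. Compare with Theorem 1, taking $n^{-\rho}=R_n$. ∎

### 5.3 General chains: accuracy of the extrapolated ARBB

Run Algorithm 2 on each list produced by Algorithm 1, and set
$$\hat H_n=\sum_{r=1}^K\omega_rH^*_{\mathcal B_r}.$$

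**Theorem 4.** *In the general Harris case, assume $\mathcal H(\kappa)$ with $\kappa>3$, $\mathcal H(2,\nu)$, (C), and $\mathcal P(a)$ for some $a>0$. Fix $K\ge4/a$. Then*
$$\sup_x|\hat H_n(x)-\mathbb P_\nu(T_n\le x)|=O_{\mathbb P_\nu}\big(n^{-1}\vee n^{3/\kappa-3/2}\big).$$
*The error is $o_{\mathbb P_\nu}(n^{-1/2})$ for every $\kappa>3$, and it is $O_{\mathbb P_\nu}(n^{-1})$ for $\kappa\ge6$.*

*Proof.* Fix the pilot and use the exact cycles, as in the proof of Theorem 2. A cycle with $J=1$ is undivided at every level. By (15), Lemma 4 therefore applies to each $\mathcal B_r$, uniformly in the pilot. We have $\iota=0$, and $k_\circ=k(u_r)$ by (17). Hence, uniformly in $x$,
$$\hat H_n(x)=\Phi(x)+\frac{(2x^2+1)\phi(x)}{6\sqrt n}\sum_r\omega_rk(u_r)+O_{\mathbb P}(R_n).$$
Now use the last line of (19), and Theorem 2 with $n^{-\rho}=R_n$. ∎

*Remark 2.* The weights have both signs, so $\hat H_n$ need not be monotone. Replacing it by its running supremum, clipped to $[0,1]$, does not increase the error.

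### 5.4 Optimality of the rate and of the moment condition

**Theorem 5.** *For every $\kappa>3$ there are $c>0$ and, for all large $n$, two chains with laws $\mathbb P_0,\mathbb P_1$ that have the following properties.*

*(i) They share an atom $S$, minorization parameters $(S,\delta,\gamma)$ and a function $f$ with $|f|\le1$. They satisfy the assumptions of Theorems 3 and 4, for the histogram pilot, with constants independent of $n$.*

*(ii) Let $H_i$ be the distribution function of $T_n$ under $\mathbb P_i$. Every estimator $\tilde H$ based on the observed path, randomized or not, satisfies*
$$\max_{i=0,1}\mathbb P_i\big(\|\tilde H-H_i\|\ge cR_n\big)\ge c.$$
*The same holds for $t_n$.*

*Proof.* Take $S=[-1,1]$, $E=S\cup\{2,\dots,j+1\}$ and $f(x)=\min(x,1)$. For $0\le\theta\le1/2$ define the density
$$g_\theta(y)=\tfrac12\big\{1+\tfrac\theta2(5y^3-3y)\big\},\qquad y\in S.$$
From $S$ the chain jumps to $j+1$ with probability $\pi$, and otherwise draws its next state from $g_\theta$. From an integer $k\ge3$ it moves to $k-1$. From $2$ it draws from $g_\theta$. It starts at $0$. We use two types of parameters: either $\pi=0$, or $\theta=0$, $\pi=1/n$ and $j=\lfloor n^{1/\kappa}\rfloor$.

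All the assumptions hold uniformly over these chains, for the following reasons.

- The minorization holds with $\delta=1/2$ and $\gamma=1/2$, and $p$ is uniformly Lipschitz on $S^2$.
- The moments of order $\kappa$ are bounded, since $\pi j^\kappa\le1$ and the split chain regenerates with probability $1/2$ at each visit to $S$.
- Both cycle laws dominate a fixed multiple of a law with $L=1$ and $F$ uniform on an interval of length two. They are therefore uniformly regular.
- Chains of the first type are i.i.d. For the second type, $\Pi^j(x,\cdot)\ge(1-\pi j)g_0$ for all $x$. The left side of (3) at $k=m\ge2j$ is then $O((\pi j)^2)=O(n^{-1})$.

So the remainders in Theorems 1 and 2 are uniform over the family. By Remark 1, $k_3$ may be computed from the cycles of the atom. Let $\mathbb P_0$ correspond to $\pi=\theta=0$, for which $k_3=\beta=0$.

Suppose that $\kappa<6$, and let $\mathbb P_1$ be of the second type. A cycle is one uniform point, preceded with probability $\pi$ by $j$ states at which $f=1$. Thus $\mu(f)=O(\pi j)$, $\sigma^2\to1/3$, $\beta=O(\pi j^2)$ and $k_3\sim3^{3/2}\pi j^3$. Also $n^{-1/2}\pi j^3\sim R_n$. There is an admissible $\rho$ with $n^{-\rho}=o(R_n)$. Hence $|H_1(0)-H_0(0)|\ge2cR_n$ for either statistic. At most $2n$ transitions are observed, so
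$$\int d\mathbb P_0\wedge d\mathbb P_1\ge(1-1/n)^{2n}\ge e^{-3}.$$

Suppose that $\kappa\ge6$, and let $\mathbb P_1$ correspond to $\pi=0$, $\theta=A_0/\sqrt n$. The density $g_\theta$ has mean $0$, variance $1/3$ and third moment $2\theta/35$, and $\beta=0$. For large $n$ we get $|H_1(0)-H_0(0)|\ge(c'A_0-C)/n$, with $c',C$ independent of $A_0$. Fix $A_0$ so that this is at least $1/n$. The Kullback divergence between the laws of the data is at most $2n\theta^2/7\le A_0^2$. Hence $\int d\mathbb P_0\wedge d\mathbb P_1\ge e^{-A_0^2}/2$.

In both cases, for $c$ small, no function is at distance less than $cR_n$ from both $H_0$ and $H_1$. The two error probabilities therefore sum to at least $\int d\mathbb P_0\wedge d\mathbb P_1$. ∎

### 5.5 An illustrative example: the ARBB without extrapolation

Let the $X_i$ be i.i.d. uniform on $S=[-1,1]$, with $f(x)=x$ and $\delta=\gamma=1/2$. Take the pilot
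$$p_m(x,y)=\frac1{2(1+\varepsilon xy)},\qquad\varepsilon\to0.$$
Its squared uniform error is $O(\varepsilon^2)$.

Given the path, a cut of level $r$ occurs at time $i$ with probability $\theta(1+\varepsilon X_iX_{i+1})/2$, where $\theta=r/K$. Expand the product of the probabilities of no cut. Since odd moments vanish, only one term survives, and
$$\mathbb E(X_0X_t;\ \text{no cut at }0,\dots,t-1)=\tfrac13(-\theta\varepsilon/6)^t.$$
Summing over positive and negative lags gives
$$v(u_r)=\frac13\cdot\frac{6-\theta\varepsilon}{6+\theta\varepsilon},\qquad\text{whereas}\quad\sigma^2=\frac13.$$

The ordinary ARBB corresponds to $K=1$. Its statistic $\hat t_n$ is (14), computed on the approximate blocks. Proposition 1 applies to the exact cycles, with $F_0$ and $\zeta$ the sums of $h$ over the complete observed blocks in the two end segments. It gives
$$\mathbb P(\hat t_n\le x)=\Phi\Big(x\sqrt{\tfrac{6-\varepsilon}{6+\varepsilon}}\Big)+O(n^{-1/2}).$$
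By Lemma 4, the bootstrap distribution is $\Phi+O_{\mathbb P}(n^{-1/2})$. The bootstrap error thus has exact order $\varepsilon$ whenever $\sqrt n\,\varepsilon\to\infty$.

For $m\sim n^{2/3}$ and $\varepsilon=m^{-1/2}$, this order is $n^{-1/3}$. So the remainder $n^{-5/6}\log n$ stated for $\hat t_n$ in Theorem 5 of [4], which underlies Theorem 8 there, cannot follow from the mean square assumption on the pilot alone. Particular pilots may behave better.

## 6 Concluding remarks

Under a known one-step minorization and a polynomial pilot rate, estimating the regeneration times costs nothing in the order of the bootstrap error. That order is determined by the number of block moments, as it is when an atom is known. Three questions are left open.

- The choice of $K$ requires a lower bound on the exponent $a$. We have not optimized the condition $K\ge4/a$, and our constants grow quickly with $K$. A data-driven choice would be needed in practice.
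- With a minorization of several steps, consecutive cycles are in general dependent. Proposition 1 does not cover that case.
- Our theorems concern the estimation of a distribution function. The coverage error of the resulting confidence bounds, under the same moment conditions, requires a separate analysis.

## References

1. Bertail, P. (1997). Second order properties of an extrapolated bootstrap without replacement: the i.i.d. and the strong mixing cases. *Bernoulli*, **3**, 149–179.
2. Bertail, P., Clémençon, S. (2004). Edgeworth expansions of suitably normalized sample mean statistics for atomic Markov chains. *Probab. Theory Related Fields*, **130**, 388–414.
3. Bertail, P., Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli*, **12**, 689–712.
4. Bertail, P., Clémençon, S. (2006). Regeneration-based statistics for Harris recurrent Markov chains. In *Dependence in Probability and Statistics*, Lecture Notes in Statistics 187, Springer.
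5. Bickel, P.J., Yahav, J.A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.*, **83**, 387–393.
6. Bloznelis, M., Putter, H. (2003). Second-order and bootstrap approximation to Student's t-statistic. *Theory Probab. Appl.*, **47**, 300–307.
7. Chen, L.H.Y., Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, **13**, 581–599.
8. Choi, K., Ciolek, G. (2025). Wild regenerative block bootstrap for Harris recurrent Markov chains. arXiv:2510.17648.
9. Datta, S., McCormick, W.P. (1993). Regeneration-based bootstrap for Markov chains. *Canad. J. Statist.*, **21**, 181–193.
10. Feller, W. (1968). *An Introduction to Probability Theory and its Applications*, vol. I. Wiley.
11. Götze, F., Künsch, H.R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.*, **24**, 1914–1933.
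12. Hall, P. (1987). Edgeworth expansion for Student's t statistic under minimal moment conditions. *Ann. Probab.*, **15**, 920–931.
13. Horowitz, J.L. (2003). Bootstrap methods for Markov processes. *Econometrica*, **71**, 1049–1082.
14. Ibragimov, I.A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.*, **7**, 349–382.
15. Jirak, M., Wu, W.B. (2026). Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.
16. Lahiri, S.N. (2010). Edgeworth expansions for studentized statistics under weak dependence. *Ann. Statist.*, **38**, 388–434.
17. Lindvall, T. (1979). On coupling of discrete renewal processes. *Z. Wahrsch. Verw. Gebiete*, **48**, 57–70.
18. Malinovskii, V.K. (1987). Limit theorems for Harris Markov chains I. *Theory Probab. Appl.*, **31**, 269–285.
19. Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309–318.
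20. Petrov, V.V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.
21. Politis, D.N., Romano, J.P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.*, **16**, 67–103.
22. Vaaler, J.D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, **12**, 183–216.
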